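\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\nat}{\mathsf{nat}}\newcommand{\expr}{\mathsf{expr}}
\newcommand{\env}{\mathsf{env}}\newcommand{\open}{\mathsf{open}}
\newcommand{\CON}{\mathsf{CON}}\newcommand{\VAR}{\mathsf{VAR}}
\newcommand{\ERR}{\mathsf{ERR}}\newcommand{\APP}{\mathsf{APP}}
\newcommand{\LAM}{\mathsf{LAM}}\newcommand{\ABS}{\mathsf{ABS}}
\newcommand{\BND}{\mathsf{BND}}\newcommand{\abstr}{\mathsf{abstr}}
\newcommand{\cst}{\mathsf{cst}}\newcommand{\var}{\mathsf{var}}
\newcommand{\app}{\mathsf{app}}\newcommand{\lam}{\mathsf{lam}}
\newcommand{\fold}{\mathsf{fold}}\newcommand{\plug}{\mathsf{plug}}
\newcommand{\inst}{\mathsf{inst}}\newcommand{\reify}{\mathsf{reify}}
\newcommand{\fst}{\mathsf{fst}}\newcommand{\snd}{\mathsf{snd}}
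\newcommand{\pt}{\mathsf{pt}}
\newcommand{\N}{\mathbb{N}}\newcommand{\T}{\mathbb{T}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{Hybrid without Exotic Terms:\\
A Complete Recursor for Simple Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid represents variable binding by functions of higher-order logic, and
uses a predicate $\abstr$ to exclude the exotic functions, which do not
represent syntax. We study which operations can be offered on this
representation if exotic functions are never to arise. We work with simple
types over Hybrid's terms and the natural numbers, in Henkin models whose
purely arithmetic types are standard. Any non-syntactic function from
environments to terms counts as exotic. We define a structural recursor on
open terms that stops at constant subterms. It needs no modality and no second
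function space. Exactly one model contains this recursor and has no exotic
terms. Every element of that model, at every type, is definable from the
recursor and a parameter of arithmetic type, and every other function between
two of its types produces an exotic term. As applications, we extend $\abstr$
to all simple types, and we give a consistent intuitionistic theory in which
Hybrid's binder is injective without side conditions and induction on open
terms coexists with the axiom of choice.
\end{abstract}

\section{Introduction}

Hybrid \cite{acm,mf} provides higher-order abstract syntax (HOAS) inside
Isabelle/HOL. It has a type $\expr$ of terms and a binder
$\LAM:(\expr\to\expr)\to\expr$, so that object-level substitution is function
application. A function that branches on its argument does not represent the
body of a binder. Such functions are called \emph{exotic}, and Hybrid guards
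its lemmas against them with a predicate $\abstr$.

The conflict between HOAS and case analysis has shaped the design of most
systems in this area. Some separate the two by a modality or by contextual
types \cite{sdp,beluga,hps}. Others have a second function space for binding
\cite{mlts}, or rely on parametric polymorphism \cite{ww,atkey}. Hybrid keeps
a single function space and pays with side conditions. This raises a basic
question: how much computation can share one function space with HOAS before
an exotic term appears?

We answer this question for simple types over Hybrid's terms and the natural
numbers. The answer is one recursion operator, $\fold$. It takes apart an open
term for as long as the term depends on its variables, and hands over each
constant subterm unopened. This operator creates no exotic terms. Our main
result is that nothing further can be added, at any type. Each functional on
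the resulting type structure is either definable from $\fold$ and a parameter
whose type does not mention $\expr$, or yields an exotic open term after a
single use. To our knowledge, no completeness result of this kind was known for
HOAS.

Two features of the work of Martin and Felty \cite{mf} lead to this result.
First, their $\abstr$ is a property of arbitrary functions, so we can ask
whether an arbitrary functional preserves it. Second, they show that a binary
function is syntactic as soon as its one-argument slices are. This turns
preservation of $\abstr$ into compatibility with substitution. They leave a
polymorphic $\abstr$ and a general name-free approach to induction as future
work, and we obtain a version of each.

Section~\ref{sec:view} presents the recursor and states the main theorem.
Section~\ref{sec:syn} collects facts about syntactic functions, and
Section~\ref{sec:model} builds the model. The central step comes in
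Section~\ref{sec:reify}: every simple type is a definable retract of a type
consisting of arithmetic data and a table of terms. Section~\ref{sec:abstr}
transfers the results to Hybrid's own setting, and Section~\ref{sec:logic}
treats induction and choice. Related work and limitations are discussed in
Section~\ref{sec:concl}. We reason in ZFC throughout.

\section{An Abstract View of the Recursor}\label{sec:view}

We begin with Hybrid's de Bruijn syntax, extended with holes. For a set $I$,
consider the finite trees
\[
t::=\CON\,a\mid\VAR\,n\mid\ERR\mid\Box_i\mid\APP\,t\,t\mid\BND\,j\mid\ABS\,t
\qquad(a,n,j\in\N,\ i\in I).
\]
The first three forms are \emph{atoms}, and $\Box_i$ is a \emph{hole} with
label $i$. A tree is \emph{proper} if each $\BND\,j$ lies below more than $j$
nodes $\ABS$. Let $\T(I)$ be the set of proper trees. Then $E=\T(\emptyset)$
is Hybrid's type $\expr$, with natural numbers as constants.

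For $\rho\in E^I$, we write $t[\rho]$ for the result of replacing each
$\Box_i$ by $\rho\,i$, and $\den t$ for the function $\rho\mapsto t[\rho]$. A
function $E^I\to E$ is \emph{syntactic} if it is $\den t$ for some
$t\in\T(I)$, and \emph{exotic} otherwise. For one-argument functions, being
syntactic is Hybrid's $\abstr$ \cite[Sect.~5]{mf}. The term $\LAM\,\den t$ is
obtained by replacing each hole of $t$ that lies below $k$ binders by
$\BND\,k$, and adding a root $\ABS$. On exotic arguments $\LAM$ returns
$\ERR$.

Our types are
$\sigma::=\nat\mid\expr\mid\sigma\times\sigma\mid\sigma\to\sigma$. A type is
\emph{arithmetic} if it does not mention $\expr$. The letters $P,S$ always
stand for arithmetic types, and also for their standard set-theoretic
interpretations. A \emph{parameter} is an element of such a set. The
\emph{base language} $L_0$ is G\"odel's T over our types, with products and
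with recursion on $\nat$ at every type, together with $\CON$, $\VAR$, $\ERR$,
$\APP$ and $\LAM$.

As in \cite{dh}, an open term is represented by a function on environments:
\[
\env=\nat\to\expr,\qquad\open=\env\to\expr .
\]

\begin{definition}
A \emph{model} $A$ assigns a set $A_\sigma$ to each type, with $A_\nat=\N$,
$A_\expr=E$ and $A_{\sigma\times\tau}=A_\sigma\times A_\tau$, and with
$A_{\sigma\to\tau}$ a set of functions from $A_\sigma$ to $A_\tau$. When
$\sigma\to\tau$ is arithmetic, this set must contain all functions. Every
$L_0$-term must have a value in $A$ under every assignment, where $\LAM$ denotes
the restriction of Hybrid's operator. The model is \emph{exotic-free} if every
element of $A_\open$ is syntactic.
\end{definition}

In an exotic-free model every $f\in A_{\expr\to\expr}$ satisfies $\abstr$,
since $\lambda\rho.\,f(\rho\,0)$ is syntactic.

Write $x::\rho$ for the environment with head $x$ and tail $\rho$. Open terms
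have four constructors, all definable in $L_0$:
\begin{align*}
\cst\,e&=\lambda\rho.\,e,&
\app\,F\,G&=\lambda\rho.\,\APP\,(F\rho)\,(G\rho),\\
\var\,i&=\lambda\rho.\,\rho\,i,&
\lam\,F&=\lambda\rho.\,\LAM\,(\lambda y.\,F(y::\rho)).
\end{align*}

\begin{definition}\label{def:fold}
For each type $\sigma$, the recursor
\[
\fold:(\expr\to\sigma)\to(\nat\to\sigma)\to(\sigma\to\sigma\to\sigma)
\to(\sigma\to\sigma)\to\open\to\sigma
\]
is given on syntactic open terms by the following equations, where
$h=\fold\,k\,v\,a\,l$:
\begin{align*}
h(\cst\,e)&=k\,e,\\
h(\var\,i)&=v\,i,\\
h(\app\,F\,G)&=a\,(hF)\,(hG)&&\text{if $\app\,F\,G$ is not constant},\\
h(\lam\,F)&=l\,(hF)&&\text{if $\lam\,F$ is not constant}.
\end{align*}
The language $L$ is $L_0$ with $\fold$. An element is \emph{definable} if it
is the value of a closed $L$-term applied to a parameter.
\end{definition}

For example, the number of times that $f:\expr\to\expr$ uses its argument is
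\[
\fold\;(\lambda e\,n.\,0)\;
(\lambda i\,n.\,\text{if }i=n\text{ then }1\text{ else }0)\;
(\lambda g\,g'\,n.\,g\,n+g'\,n)\;(\lambda g\,n.\,g(n+1))\;
(\lambda\rho.\,f(\rho\,0))\;0 .
\]
So vacuity and linearity of a binder can be tested. A program may branch on
such a test anywhere, even below a $\LAM$ whose bound variable occurs in $f$.

A \emph{data type} is a finite product of types among $\nat$, $\env$, $\open$
and $\expr^n\to\expr$ ($n\ge0$, where $n=0$ gives $\expr$). We can now state
the main result.

\begin{theorem}[Completeness of $\fold$]\label{thm:main}
There is an exotic-free model $M$ containing $\fold$, with the following
properties.
\begin{enumerate}
\item[(a)] For every type $\sigma$, every element of $M_\sigma$ is definable.
\item[(b)] Let $\Phi:M_\sigma\to M_\tau$ be any function, for any types
$\sigma,\tau$. Either $\Phi$ is definable, or there are definable
$p:\env\to\sigma$ and $K:\tau\to\expr$ such that $K\circ\Phi\circ p$ is
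exotic.
\item[(c)] For every exotic-free model $A$ and all data types
$\delta,\delta'$, we have $A_\delta=M_\delta$ and
$A_{\delta\to\delta'}\subseteq M_{\delta\to\delta'}$.
\item[(d)] $M$ is the only exotic-free model that contains $\fold$. It is also
the only one for which all the inclusions in (c) are equalities.
\end{enumerate}
\end{theorem}

By (c) and (d), the model $M$ does not depend on our choice of recursor. There
is a largest supply of operations on data that avoids exotic terms, and taking
all of them determines every higher type.

\section{Syntactic functions}\label{sec:syn}

\begin{lemma}\label{lem:read}
A tree $t\in\T(I)$ is determined by the values of $\den t$ on environments
consisting of atoms. In particular, $\den t$ is constant if and only if $t$
has no hole.
\end{lemma}

\begin{proof}
For $I=\N$, the trees $t[\lambda i.\,\ERR]$ and $t[\lambda i.\,\VAR\,i]$
differ exactly at the holes of $t$, where the second displays the label. To
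compare two trees over any $I$, first number the finitely many labels in them.
\end{proof}

The next lemma extends the slice lemma of \cite[Sect.~7]{mf} from two
arguments to $n$.

\begin{lemma}\label{lem:slice}
A function $f:E^n\to E$ is syntactic if it is syntactic in each argument for
all fixed values of the others.
\end{lemma}

\begin{proof}
Changing one argument from an atom to another atom changes only atomic leaves
of the result. So the values of $f$ on tuples of atoms have a common shape.
The atom at a given leaf is a function $g$ of the tuple, and each slice of $g$
is constant or the identity.

If all slices are constant, so is $g$. Otherwise, say $g(-,\vec b)$ is the
identity. Let $\vec b'$ differ from $\vec b$ only at $b_j$. For $a\ne b_j$,
the slice through $(a,\vec b)$ in that coordinate sends $b_j$ to $a$, so it is
constant. Hence $g(a,\vec b')=a$ for all $a\ne b_j$, and $g(-,\vec b')$ is
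again the identity. Repeating this shows that $g$ is a projection.

Thus $f$ agrees with some $\den t$ on atoms. Lemma~\ref{lem:read} extends the
agreement to arbitrary terms, one argument at a time.
\end{proof}

Now consider a family of open terms given by a tree $t\in\T(I\sqcup\N)$. Call
the holes labelled in $I$ \emph{outer} and the others \emph{inner}. For
$\gamma\in E^I$, put $F_t\gamma=\lambda\rho.\,t[\gamma,\rho]$. The following
lemma is the reason for the side conditions in Definition~\ref{def:fold}: the
choice of equation never depends on $\gamma$.

\begin{lemma}\label{lem:cases}
If $t$ has no inner hole, then $F_t\gamma=\cst\,(t[\gamma])$ for all $\gamma$.
Otherwise no $F_t\gamma$ is constant, and one of the equations
\[
F_t\gamma=\var\,i,\qquad
F_t\gamma=\app\,(F_{t_1}\gamma)\,(F_{t_2}\gamma),\qquad
F_t\gamma=\lam\,(F_{t_1}\gamma)
\]
holds for all $\gamma$ at once, with $t_1,t_2$ smaller than $t$.
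\end{lemma}

\begin{proof}
Filling the outer holes neither creates nor removes inner holes, so the claims
about constancy follow from Lemma~\ref{lem:read}. If $t$ has an inner hole,
its root is that hole, $\APP$ or $\ABS$. The first two cases are immediate.
For $t=\ABS\,b$, form $t_1$ from $b$ by increasing the inner labels by one and
replacing the indices bound by the root with the inner hole $\Box_0$.
\end{proof}

For $I=\emptyset$, the passage from $\ABS\,b$ to $t_1$ is a bijection onto
$\T(\N)$. By Lemma~\ref{lem:read}, a non-constant syntactic open term
therefore has exactly one such decomposition, and $\fold$ is well defined.

Fix a standard bijective coding $t\mapsto\code t$ of $\T(\N)$ by natural
numbers, for which the usual operations on trees are primitive recursive.

\begin{lemma}\label{lem:plug}
There is a closed $L_0$-term $\plug:\nat\to\open$ with
$\plug\,\code t\,\rho=t[\rho]$ in every model $A$. Moreover
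$A_{P\to\expr}=E^P$, and every syntactic function $E^P\to E$ belongs to $A$.
\end{lemma}

\begin{proof}
Use recursion at type $\nat\to\open$ on a bound for the size of $t$. Inspect
the root of the coded tree. Apply $\cst$ for an atom, and otherwise apply
$\var$, $\app$ or $\lam$ as in the preceding proof.

The map $\varepsilon=\lambda c.\,\plug\,c\,(\lambda i.\,\ERR)$ is onto $E$.
So each $r\in E^P$ is $\varepsilon\circ g$ for a parameter $g:P\to\nat$. Each
syntactic function on $E^P$ is $\lambda r.\,\plug\,c\,(r\circ q)$ for
parameters $c$ and $q:\nat\to P$.
\end{proof}

The definition of an exotic-free model concerns only countable environments.
At higher types we need uncountable ones as well. We use Ulam's theorem
\cite[Ch.~10]{jech}: the least cardinal carrying a non-principal countably
complete ultrafilter, if there is one, is strongly inaccessible. Each $P$ has
cardinality $\beth_n$ for a finite $n$, so it carries no such ultrafilter.

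\begin{lemma}\label{lem:large}
In an exotic-free model $A$, every element of $A_{(P\to\expr)\to\expr}$ is
syntactic, and every element of $A_{(P\to\expr)\to S}$ is constant.
\end{lemma}

\begin{proof}
Let $\Phi\in A_{(P\to\expr)\to\expr}$. For $h:P\to\N$, the open term
\[
\Phi_h=\lambda\rho.\,\Phi(\rho\circ h)
\]
lies in $A$, so it is $\den{t_h}$ for a unique $t_h$. By uniqueness, for
$g:\N\to\N$ the tree $t_{g\circ h}$ is $t_h$ with $g$ applied to its labels.
Taking $g$ constant, we see that the trees $t_h$ differ only in their labels.

Fix a hole position, and let $w(h)$ be its label in $t_h$. Then
$w(g\circ h)=g(w(h))$. Let $\mathcal U=\{Y\subseteq P:w(\chi_Y)=1\}$, where
$\chi_Y$ is the characteristic function. Taking $g=\chi_{\{n\}}$ gives
\[
w(h)=n\iff h^{-1}(n)\in\mathcal U .
\]
So each partition of $P$ into countably many pieces, possibly empty, has
exactly one piece in $\mathcal U$. Partitions into two and three pieces show
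that $\mathcal U$ omits $\emptyset$, is upward closed, and contains exactly
one of each complementary pair. A countable union of non-members can be split
into disjoint non-members, so its complement is in $\mathcal U$. Hence
$\mathcal U$ is a countably complete ultrafilter. It is principal at some
$p\in P$, and $w(h)=h\,p$ for all $h$.

Label each hole by its point $p$, obtaining $t\in\T(P)$. Any $r\in E^P$ has
the form $\varepsilon\circ h$, and then $\Phi\,r=t_h[\varepsilon]=t[r]$.

For the second claim, let $\Psi\in A_{(P\to\expr)\to S}$ and $\chi:S\to\N$.
Then $\VAR\circ\chi\circ\Psi$ is syntactic and takes only atoms as values, so
its tree has no hole. Thus $\chi\circ\Psi$ is constant for every $\chi$, and
so is $\Psi$.
\end{proof}

\section{Definition of the model}\label{sec:model}

We use the standard construction of concrete presheaves \cite{bh}. The result
is an infinitary variant of Hofmann's semantics of HOAS \cite{hofmann}.

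\begin{definition}
A \emph{substitution} is a map $\theta:E^\N\to E^\N$ whose components are
syntactic. A \emph{space} is a set $X$ with a set of maps $E^\N\to X$, called
\emph{plots}, that includes the constant maps and is closed under
precomposition with substitutions. A \emph{morphism} is a function that takes
plots to plots by composition.
\end{definition}

Spaces form a cartesian closed category. The plots of $X\times Y$ are the
pairs of plots. The space $Y^X$ consists of the morphisms, and $p$ is a plot
of it when $\rho\mapsto p(\theta\rho)(q\rho)$ is a plot of $Y$ for every
substitution $\theta$ and every plot $q$ of $X$. Evaluation is a morphism, as
we see by taking $\theta=\mathrm{id}$. The curried form of a morphism
$Z\times X\to Y$ has values in $Y^X$ because constants are plots, and it is a
morphism because plots are closed under substitutions.

\begin{definition}
The space $M_\nat$ is $\N$ with the constant plots. The space $M_\expr$ is $E$
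with the syntactic functions as plots. The other spaces $M_\sigma$ are formed
by products and exponentials.
\end{definition}

\begin{lemma}\label{lem:exist}
$M$ is an exotic-free model containing $\fold$. The plots of $M_\sigma$ are
exactly the elements of $M_{\env\to\sigma}$.
\end{lemma}

\begin{proof}
By induction, arithmetic types have only constant plots, and every function
out of an arithmetic type is a morphism. So these types are standard, and the
plots of $\env$ are the substitutions.

Every plot of $M_\sigma$ is therefore a morphism from $M_\env$. Conversely,
every such morphism is a plot, because the identity is a plot of $\env$. For
$\sigma=\expr$, this says that $M_\open$ consists of the syntactic functions.

Write $\rho\oplus\rho'$ for the environment with $\rho\,i$ at position $2i$
and $\rho'\,i$ at position $2i+1$. Both $\oplus:\env\times\env\to\env$ and
${::}:\expr\times\env\to\env$ are isomorphisms of spaces. It follows that the
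plots of $\open$ are the maps $F_t$ with $t\in\T(\N\sqcup\N)$. Likewise, the
plots of $\expr\to\expr$ are the maps $\lambda\rho\,y.\,F(y::\rho)$ with $F$
syntactic. The operator $\LAM$ takes such a plot to $\lam\,F$, which is
syntactic. The other constructors of $\expr$ are plainly morphisms. Recursion
on $\nat$ is a morphism too: its numerical argument is constant along a plot,
so it reduces to a fixed number of applications.

Finally, let $k,v,a,l$ and $F_t$ be plots of the argument types of $\fold$. We
show by induction on the size of $t$ that
\[
\gamma\mapsto\fold\,(k\gamma)\,(v\gamma)\,(a\gamma)\,(l\gamma)\,(F_t\gamma)
\]
is a plot. By Lemma~\ref{lem:cases}, the same defining equation applies for
all $\gamma$. Its right side applies one of $k,v,a,l$ pointwise to $\den t$,
to a constant, or to maps that are plots by induction. Such an application is
a plot.
\end{proof}

As an illustration, a test of type $(\expr\to\expr)\to\nat$ belongs to $M$
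exactly when it is unaffected by replacing one proper, hole-free subtree of
the body with another. Indeed, two bodies so related lie on a common plot, and
two values of a plot differ by finitely many such replacements.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For a data type $\delta$, the set $A_{\env\to\delta}$ is the same in all
exotic-free models. By Lemmas~\ref{lem:plug} and~\ref{lem:large}, it consists
of the constant maps if $\delta=\nat$, and of the substitutions if
$\delta=\env$. For $\open$ and $\expr^n\to\expr$, it consists of the maps
\[
\lambda\rho\,\rho'.\,F(\rho\oplus\rho')\qquad\text{and}\qquad
\lambda\rho\,(x_1,\dots,x_n).\,F(x_1::\dots::x_n::\rho)
\]
respectively, with $F$ syntactic. Here we use that $\oplus$, $::$ and their
inverses are definable in $L_0$. Products are treated componentwise.

So $A_{\env\to\delta}$ is the set of plots of $M_\delta$, and taking values
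gives $A_\delta=M_\delta$. Since $A$ is closed under composition, each element
of $A_{\delta\to\delta'}$ takes plots to plots.
\end{proof}

\section{Reification at all types}\label{sec:reify}

By Lemma~\ref{lem:large}, an exotic-free model cannot compute the code of an
open term. It can, however, compute a code with gaps, together with the terms
that belong in the gaps.

\begin{definition}
Let $\inst\,(c,e)=\lambda\rho.\,\plug\,c\,(\rho\oplus e)$. A \emph{reifier} in
a model $A$ is an element $\reify$ of $A_{\open\to\nat\times\env}$ such that
$\inst\,(\reify\,F)=F$ for all $F\in A_\open$.
\end{definition}

In the tree coded by $c$, the \emph{even} holes $\Box_{2i}$ stand for
variables and the \emph{odd} holes $\Box_{2j+1}$ are the gaps. A model with a
reifier is exotic-free, because every value of $\inst$ is syntactic.

\begin{lemma}\label{lem:reifier}
A closed $L$-term defines a reifier in every exotic-free model containing
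$\fold$.
\end{lemma}

\begin{proof}
Let $\alpha(c,c')$ code the tree that joins the trees of $c$ and $c'$ by
$\APP$, after renaming each label $2j+1$ to $4j+1$ in the first and to $4j+3$
in the second. Let $\beta(c)$ code the tree that binds the holes $\Box_0$ of
$c$ by a new root $\ABS$ and renames each label $2i+2$ to $2i$. These
functions are primitive recursive, and
\[
\inst\,(\alpha(c,c'),e\oplus e')=\app\,(\inst(c,e))\,(\inst(c',e')),\qquad
\inst\,(\beta(c),e)=\lam\,(\inst(c,e)).
\]
Put $\reify=\fold\,k\,v\,a\,l$, where
\begin{align*}
k\,x&=(\code{\Box_1},\lambda j.\,x),&
a\,(c,e)\,(c',e')&=(\alpha(c,c'),e\oplus e'),\\
v\,i&=(\code{\Box_{2i}},\lambda j.\,\ERR),&
l\,(c,e)&=(\beta(c),e).
\end{align*}
Induction on the size of the tree of $F$ gives $\inst\,(\reify\,F)=F$.
\end{proof}

Next we reify functions whose variables are indexed by an arbitrary arithmetic
type. An index may now be a functional, which does not fit in a code. We
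recover it through the numerical observations that can be made of it.

\begin{lemma}\label{lem:key}
For each $P$, let $C_P=\nat\times(\nat\to P)$. There are closed terms of $L_0$
with $\reify$,
\[
D_P:((P\to\expr)\to\expr)\to C_P\times\env,\qquad
U_P:C_P\times\env\to(P\to\expr)\to\expr,
\]
such that $U_P\circ D_P$ is the identity in every model with a reifier.
\end{lemma}

\begin{proof}
Define $\pt_P:((P\to\nat)\to\nat)\to P$ by
\begin{align*}
\pt_\nat\,w&=w(\lambda n.\,n),\\
\pt_{P\times P'}\,w&=\bigl(\pt_P(\lambda h.\,w(h\circ\fst)),\
\pt_{P'}(\lambda h.\,w(h\circ\snd))\bigr),\\
\pt_{P\to P'}\,w&=\lambda y.\,\pt_{P'}(\lambda h.\,w(\lambda f.\,h(f\,y))).
\end{align*}
By induction on $P$, we have $\pt_P(\lambda h.\,h\,p)=p$.

Number the even holes of a coded tree from left to right, starting at $0$. Let
$\mathsf{lab}\,j\,c=i$ if the $j$th of them is $\Box_{2i}$, and let it be $0$
if there is no $j$th one. Let $\mathsf{num}\,c$ code the tree in which the
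$j$th even hole is relabelled $2j$, for each $j$. With
$\Phi_h=\lambda\rho.\,\Phi(\rho\circ h)$ as before, put
\begin{align*}
D_P\,\Phi&=((\mathsf{num}\,c,\ q),\ e),\quad\text{where }
(c,e)=\reify\,\Phi_{\lambda p.0}\\
&\hspace{8em}\text{and }
q\,j=\pt_P(\lambda h.\,\mathsf{lab}\,j\,(\fst(\reify\,\Phi_h))),\\
U_P\,((c,q),e)&=\lambda r.\,\plug\,c\,((r\circ q)\oplus e).
\end{align*}

By Lemma~\ref{lem:large}, $\Phi=\den t$ for some $t\in\T(P)$. Let
$p_0,\dots,p_{m-1}$ be the labels of its holes from left to right. Suppose
that $\reify\,\Phi_h=(\code s,e)$. Fill the odd holes of $s$ from $e$, and
halve the even labels. By Lemma~\ref{lem:read}, the result is $t$ with $h$
applied to its labels. The terms $e\,j$ have no holes, so the even holes of
$s$ correspond in order to the holes of $t$.

Thus $\mathsf{lab}\,j\,\code s=h\,p_j$ for $j<m$, whence $q\,j=p_j$. Now take
$h=\lambda p.\,0$. The term $U_P(D_P\Phi)\,r$ is $s$ with its odd holes filled
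from $e$ and its $j$th even hole filled by $r\,p_j$. This is $t[r]$.
\end{proof}

\begin{theorem}[Normal form for types]\label{thm:nf}
For each type $\sigma$ there are arithmetic types $S,P$ and closed terms of
$L_0$ with $\reify$,
\[
d_\sigma:\sigma\to S\times(P\to\expr),\qquad
u_\sigma:S\times(P\to\expr)\to\sigma,
\]
such that $u_\sigma\circ d_\sigma$ is the identity in every model with a
reifier.
\end{theorem}

\begin{proof}
We use induction on the type. Write $r_0$ for $\lambda p.\,\ERR$. For the base
types take $S=P=\nat$, with
\[
d_\nat\,n=(n,r_0),\quad u_\nat(s,r)=s,\qquad
d_\expr\,x=(0,\lambda p.\,x),\quad u_\expr(s,r)=r\,0 .
\]
Now suppose that $\sigma$ has data $S,P,d,u$ and $\tau$ has data
$S',P',d',u'$.

For $\sigma\times\tau$, take the types $S\times S'$ and
$\nat\times P\times P'$. We pair the arithmetic components, and merge the two
tables $r,r'$ into
\begin{equation}\label{eq:merge}
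\lambda(n,p,p').\ \text{if }n=0\text{ then }r\,p\text{ else }r'\,p'.
\end{equation}
Each table is recovered by fixing $n$ and supplying a closed term for the
unused argument.

For $\sigma\to\tau$, take
\[
S''=(S\to S')\times(S\times P'\to C_P),\qquad P''=(S\times P')\times\nat .
\]
Given $f:\sigma\to\tau$, put
\[
f_1\,s=\fst\,(d'(f(u(s,r_0)))),\qquad
f_2\,(s,p')=\lambda r.\,\snd\,(d'(f(u(s,r))))\,p'.
\]
Then define
\begin{align*}
d_{\sigma\to\tau}\,f&=\Bigl(\bigl(f_1,\ \lambda z.\,\fst(D_P(f_2\,z))\bigr),\
\lambda(z,j).\,\snd(D_P(f_2\,z))\,j\Bigr),\\
u_{\sigma\to\tau}\,((a,b),e)\,x&=u'\Bigl(a\,s,\
\lambda p'.\,U_P\bigl(b(s,p'),\ \lambda j.\,e((s,p'),j)\bigr)\,r\Bigr),
\quad\text{where }(s,r)=d\,x .
\end{align*}
Let $(s,r)=d\,x$. Lemma~\ref{lem:key} gives
\[
u_{\sigma\to\tau}(d_{\sigma\to\tau}f)\,x
=u'(f_1\,s,\ \lambda p'.\,f_2(s,p')\,r).
\]
The map $\lambda r.\,\fst(d'(f(u(s,r))))$ has type $(P\to\expr)\to S'$, so it
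is constant by Lemma~\ref{lem:large}. We may therefore replace $r_0$ by $r$ in
$f_1\,s$. The right side becomes $u'(d'(f(u(d\,x))))$, which is $f\,x$.
\end{proof}

We can now finish the proof of the main theorem. In (a) and (b) we use the
reifier of Lemma~\ref{lem:reifier}, so that $d_\sigma$ and $u_\sigma$ are
$L$-terms.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), (b) and (d)]
(a) Let $a\in M_\sigma$ and $(s,r)=d_\sigma a$. Choose $g:P\to\N$ with
$r=\varepsilon\circ g$. Then $a=u_\sigma(s,\varepsilon\circ g)$ is defined
from the parameter $(s,g)$.

(b) If $\Phi$ is a morphism, it is definable by (a). Otherwise there is a plot
$p$ such that $q=\Phi\circ p$ is not a plot. By Lemma~\ref{lem:exist} and (a),
$p$ is definable. Since $q=u_\tau\circ d_\tau\circ q$, the map $d_\tau\circ q$
into $S\times(P\to\expr)$ is not a plot either. This can happen in two ways.
If $\rho\mapsto\snd(d_\tau(q\rho))\,i$ is exotic for some $i\in P$, take
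$K\,y=\snd(d_\tau y)\,i$. If $\fst\circ d_\tau\circ q$ is not constant, choose
$\chi:S\to\N$ separating two of its values, and take
$K=\VAR\circ\chi\circ\fst\circ d_\tau$. Then $K\circ q$ is non-constant with
only atomic values, so it is exotic.

(d) Under either hypothesis, the model $A$ contains a reifier, by
Lemma~\ref{lem:reifier}. By (c), the same function is a reifier in $M$. Use it
to interpret $d_\sigma$ and $u_\sigma$ in both models. We show by induction on
$\sigma$ that $A_\sigma=M_\sigma$ and that the two interpretations coincide.

The base and product cases are immediate. At $\sigma\to\tau$, the domain of
$u_{\sigma\to\tau}$ is $S''\times E^{P''}$ in both models, by
Lemma~\ref{lem:plug}. The displayed formula determines each of its values, as
a function $A_\sigma\to A_\tau$, from $d$, $u'$ and $\plug$. So these values
are the same in both models. As $u_{\sigma\to\tau}$ is onto in each model,
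$A_{\sigma\to\tau}=M_{\sigma\to\tau}$. Finally, the formulas for
$d_{\sigma\to\tau}f$ use only $f$, $u$, $d'$, $\reify$ and arithmetic
operations, with variables ranging over sets common to the two models. Hence
the interpretations of $d_{\sigma\to\tau}$ agree as well.
\end{proof}

This proof shows that $M$ is the only model with a reifier. Thus the single
equation $\inst\,(\reify\,F)=F$ determines every function space.

\section{Characterizing ``abstr'' at all types}\label{sec:abstr}

Hybrid itself is interpreted in the model $H$ in which every function type
contains all functions. We connect $H$ to $M$ by a logical relation.

\begin{definition}
At base types, $x\in H_\sigma$ \emph{tracks} $a\in M_\sigma$ if $x=a$. Pairs
track componentwise. A function $f$ tracks $g$ if $f\,x$ tracks $g\,a$
whenever $x$ tracks $a$. We write $\abstr_\sigma\,x$ if $x$ tracks some
element of $M_\sigma$.
\end{definition}

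Tracking is equality at arithmetic types, at the types $P\to\expr$, and at
data types. So $\abstr_{\expr\to\expr}$ is Hybrid's $\abstr$, and
$\abstr_{\expr^n\to\expr}$ is its $n$-argument version.

Identify $E$ with $\N$ by a standard coding. Call an element of $H_\sigma$
\emph{programmable} if it is then denoted by a closed term of G\"odel's T.
Such a program may inspect de Bruijn syntax freely.

We interpret $\fold$ in $H$ as follows. Read a tree off the open term by the
two evaluations in Lemma~\ref{lem:read}, taking $\ERR$ if the comparison
fails. Then follow Definition~\ref{def:fold} by recursion on the size of that
tree. This operation is programmable, and by induction on the size it tracks
the $\fold$ of $M$. The same comparison gives a programmable function that
tracks $\LAM$.

\begin{theorem}\label{thm:hybrid}\
\begin{enumerate}
\item[(a)] If the values of the free variables of an $L$-term satisfy $\abstr$
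at their types, so does the value of the term in $H$.
\item[(b)] An element of $M_\sigma$ is denoted by a closed $L$-term, without a
parameter, if and only if a programmable element tracks it.
\item[(c)] Let $\delta,\delta'$ be finite products of types among $\nat$ and
$\expr^n\to\expr$, and let $\Phi\in H_{\delta\to\delta'}$. Then every closed
term of type $\expr\to\expr$ built from $L_0$ and $\Phi$ satisfies $\abstr$ if
and only if $\Phi$ agrees on $M_\delta$ with a definable functional.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each constant of $L$, interpreted in $H$, tracks its interpretation in
$M$. The usual induction on terms for logical relations extends this to all
terms.

(b) For one direction, repeat (a) with the programmable version of $\LAM$.
Conversely, suppose that a programmable element tracks $a$. By the first
direction a programmable element tracks $d_\sigma$, so one tracks
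$d_\sigma a=(s,r)$. At this type tracking is equality. Hence $s$, and a
function $g$ with $r=\varepsilon\circ g$, are denoted by closed terms of T
that use only arithmetic types. Substitute these terms into
$u_\sigma(s,\varepsilon\circ g)$.

(c) If $\Phi$ agrees on $M_\delta$ with a definable functional, it tracks that
functional, and (a) applies. Conversely, assume the condition on closed terms,
and let $p$ be a plot of $M_\delta$. It is given by finitely many trees and
numerals. So $p\,\rho=p'(\rho\,0,\dots,\rho\,m)$ for some $m$ and some closed
$L_0$-term $p'$.

Let $\pi$ project $\delta'$ onto a factor $\expr^n\to\expr$, and consider
$(\vec x,\vec y)\mapsto\pi(\Phi(p'\vec x))\,\vec y$. Every element of $E$ is
denoted by a closed $L_0$-term, so every slice of this function satisfies
$\abstr$. By Lemma~\ref{lem:slice}, the function is syntactic. For a factor
$\nat$, the same argument after composing with $\VAR$ shows that the component
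is constant. Thus $\Phi\circ p$ is a plot of $M_{\delta'}$. The restriction of
$\Phi$ to $M_\delta$ is therefore a morphism, and Theorem~\ref{thm:main}(a)
applies.
\end{proof}

By (a), type checking alone discharges the $\abstr$ conditions of terms
written in $L$. By (b), writing in $L$ loses no element of $M$ that T can
program on de Bruijn syntax. Part (c) is a completeness statement that uses
only Hybrid's original predicate.

Part (c) does not extend to $\delta=\env$, which is why we defined exotic-free
models by a condition on open terms. Let $B\,\rho$ be $1$ if the terms
$\rho\,i$ have bounded size, and $0$ otherwise. Then $\VAR\circ B$ is an
exotic open term. However, repeat the construction of
Section~\ref{sec:model} for $L_0$, with plots defined on the finite powers
$E^m$ and syntactic maps between these powers as substitutions. A plot of
$\env$ is now $\vec x\mapsto(t_i[\vec x])_i$, and sizes satisfy
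\[
|t_i|\le|t_i[\vec x]|\le|t_i|\cdot\max_j|x_j| .
\]
So $B$ is constant along plots and is a morphism. The argument for (a) then
shows that every closed term of type $\expr\to\expr$ built from $L_0$ and $B$
satisfies $\abstr$.

\section{Induction and choice}\label{sec:logic}

The normal form for types also yields a logic for Hybrid with no $\abstr$
premises. We use intuitionistic predicate logic with equality, whose sorts are
our types and whose terms are those of $L$. Formulas in the following schemes
may have further free variables.

\begin{enumerate}
\item[(H1)] All sentences $\forall\vec x.\,(e_1\wedge\dots\wedge e_n\to e)$
that are true in $M$, where each $e_i$ is an equation and $e$ is an equation
or $\bot$.
\item[(H2)] Function extensionality, induction on $\nat$, and all true
sentences that mention only arithmetic types.
\item[(H3)] Induction on open terms, for every formula $\varphi$: if $\varphi$
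holds of every $\cst\,e$ and $\var\,i$, and is preserved by $\app$ and $\lam$,
then $\forall F.\,\varphi(F)$.
\item[(H4)] Induction on terms, for every negated formula $\varphi$: if
$\varphi$ holds of all atoms and is preserved by $\APP$, and
\[
\forall f.\ \bigl(\forall x.\,\varphi(x)\to\varphi(f\,x)\bigr)
\to\varphi(\LAM\,f),
\]
then $\forall x.\,\varphi(x)$.
\item[(H5)] Choice at all types:
$(\forall x.\,\exists y.\,\varphi(x,y))\to
\exists f.\,\forall x.\,\varphi(x,f\,x)$.
\end{enumerate}

Scheme (H1) includes distinctness of the constructors and the unconditional
law $\LAM\,f=\LAM\,g\to f=g$. It also includes the equations for $\fold$,
since $\fold$ defines a numerical test for constancy. Scheme (H3) expresses
within the logic that there are no exotic terms. Neither induction scheme
opens a binder with a named variable.

\begin{theorem}\label{thm:logic}
The intuitionistic theory (H1)--(H5) is consistent.
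\end{theorem}

\begin{proof}
Call a nonempty finite product of types $P\to\expr$ a \emph{stage}. By
\eqref{eq:merge}, a stage is a retract of a single such type, through maps
that only copy coordinates. So Lemma~\ref{lem:large} applies to stages:
morphisms from a stage to $\expr$ are syntactic, and morphisms to arithmetic
types are constant.

We use Kripke--Joyal forcing for presheaves on the category of stages and
morphisms, which is sound for intuitionistic logic \cite[Ch.~VI]{mm}. An
element of sort $\sigma$ at stage $\Gamma$ is a member of
$M_{\Gamma\to\sigma}$. It is restricted along $\Delta\to\Gamma$ by
composition. Terms are evaluated pointwise, an equation is forced if its sides
are equal functions, and $\bot$ is never forced. The connectives $\wedge$,
$\vee$ and $\exists$ are interpreted at the current stage, while $\to$ and
$\forall$ range over all restrictions. Forcing is preserved by restriction. We
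check that every axiom is forced.

(H1) holds pointwise, and stages are nonempty. In (H2), extensionality follows
by applying both functions to constant elements. Elements of arithmetic type
are constant at every stage. So induction on $\nat$ follows from external
induction, and forcing coincides with truth for arithmetic formulas.

For (H3), an element of $\open$ at stage $\Gamma$ is a morphism from the stage
$\Gamma\times\env$ to $\expr$. It therefore has the form $F_t$. If $\Gamma$
forces the premises, then it forces $\varphi(F_t)$, by Lemma~\ref{lem:cases}
and induction on the size of $t$.

For (H4), let $\varphi=\neg\psi$. Suppose that some stage forces the premises
and also $\psi(x)$. Restricting along a constant map, we may assume that $x$
and all other free variables have constant values. Forcing under constant
values does not depend on the stage, since any two stages are linked by
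constant maps. Let $Q$ be the set of $e\in E$ for which $\psi(e)$ is not
forced. Restriction along constant maps also shows that, at any stage,
$\varphi(y)$ is forced if and only if all values of $y$ lie in $Q$. By the
premises, $Q$ contains the atoms and is closed under $\APP$, and it contains
$\LAM\,f$ whenever $f$ is syntactic and $f(Q)\subseteq Q$. Induction on the
size of $t\in\T(\N)$ now gives $t[\rho]\in Q$ for all $\rho\in Q^\N$. Hence
$Q=E$, contradicting the choice of $x$.

For (H5), suppose that $\Gamma$ forces
$\forall x{:}\sigma.\,\exists y{:}\tau.\,\varphi$. Take $S,P,d,u$ for $\sigma$
from Theorem~\ref{thm:nf}. For each $s\in S$, consider the element
$x_s(\gamma,r)=u(s,r)$ at stage $\Gamma\times(P\to\expr)$, and choose $y_s$
such that this stage forces $\varphi(x_s,y_s)$. The map $s\mapsto y_s$ belongs
to $M$ because $S$ is arithmetic. Hence so does
\[
f=\lambda\gamma\,x.\ y_{\fst(d\,x)}(\gamma,\ \snd(d\,x)).
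\]
Let $g:\Delta\to\Gamma$ be a morphism of stages and let
$x\in M_{\Delta\to\sigma}$. The map $\fst\circ d\circ x$ is constant, say with
value $s$. Restricting $\varphi(x_s,y_s)$ along
$\langle g,\ \snd\circ d\circ x\rangle$ shows that $\Delta$ forces
$\varphi(x,f\,x)$, with $f$ restricted along $g$.
\end{proof}

The restriction in (H4) cannot simply be dropped. Induction for all formulas
would prove $\forall x.\,x=\ERR\vee x\ne\ERR$. Choice would then give a
non-constant $f:\expr\to\nat$. The open term
$\lambda\rho.\,\VAR(f(\rho\,0))$ has none of the four forms in (H3), so the
theory would be inconsistent.

\section{Conclusion}\label{sec:concl}

Over Hybrid's terms and standard arithmetic types, there is a unique
exotic-free model with the largest supply of operations on data, and one
recursor generates it at all simple types. This shows where a modality or a
second function space becomes necessary. Neither is needed to analyse the part
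of an open term that depends on its variables. An operation that branches on
the contents of a constant subterm cannot share the function space used for
binding.

The closest earlier work is that of Hofmann \cite{hofmann}, who interprets
HOAS in presheaves over a category of substitutions. There, recursion on full
HOAS uses a modal type, following the calculus of Sch\"urmann, Despeyroux and
Pfenning \cite{sdp}. Hofmann also points out the conflict between reasoning
principles for HOAS and unique choice. Hu, Pientka and Sch\"opp \cite{hps}
extend his semantics to contextual and dependent types. The parametricity-based
encodings \cite{ww,atkey,vnd} support recursion through a polymorphic type of
terms. Our contributions relative to this work are the normal form for all
simple types, the completeness and uniqueness theorems, and the compatibility
of induction on open terms with choice.

Several ingredients are borrowed. Induction on functions of environments
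appears in \cite{dh}, and Martin \cite{martin} proves an induction principle
for $n$-ary functions in Hybrid. The subterms at which $\fold$ stops are the
maximal free expressions of fully lazy evaluation \cite{wadsworth,hughes}, and
rules that match only vacuous abstractions are familiar from higher-order
rewriting \cite{mn}. The function case of Theorem~\ref{thm:nf} has the shape
of the Diller--Nahm interpretation \cite{dn} and of exponentials of containers
\cite{als}. The link between natural operations and measurable cardinals in
Lemma~\ref{lem:large} goes back to Isbell \cite{isbell}. Proving universality
of one functional through definable retractions follows the pattern of Longley
\cite{longley}.

Some questions remain open. For exotic-free models without a reifier, we have
identified only the functionals between data types. We have not treated
non-extensional features such as state, dependent types, or object languages
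that bind function variables. Finally, the proofs have not been mechanized. A
formalization of Theorem~\ref{thm:hybrid}(a) would let Hybrid discharge
$\abstr$ conditions for recursive programs as well as for explicit terms.

\end{document}
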